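# The Price of Not Hopping: Throughput and AoI under Fixed Channel Assignment in Multichannel Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching-based schedulers for throughput and Age of Information (AoI) move nodes between channels from slot to slot. We ask how much is lost if each node is instead pinned to one channel. For node-homogeneous systems, in which reliability depends only on the channel, we determine the worst-case loss exactly. Pinning increases the optimal network-average AoI by a factor of at most $R_*=1.7158\ldots$, the root of $\ln\frac{R}{R-1}=\frac{3}{2R}$. If a fraction $1-\varepsilon$ of the total throughput must be kept, and the assignment may be drawn at random, the factor becomes an explicit function $R(\varepsilon)=\frac1{2\varepsilon}+O(1)$. Both factors are tight, and beating either by a fixed margin requires a constant number of hops per delivery, however large the network is. The guarantees extend to class averages in heterogeneous systems with $K$ classes of at least $L\ge100K$ nodes, with an error $O(K/L)$ that does not depend on the channels. For arbitrary systems, we prove per-node factors of $3$ and $8/\varepsilon$ in expectation over a random assignment. No approximation of AoI is used.

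## 1 INTRODUCTION

A base station that collects status updates over several unreliable channels can organize its sensors in two ways. It can compute a new node–channel matching in every slot, or it can give each sensor one channel and run the channels separately. The second design needs no retuning and no real-time coordination across channels. A designer should therefore know what the first design buys.

The TSDM policy of Wang and Hou [1] is of the first kind. Its first stage gives every node a positive throughput on every channel. Its optimality theorem, proved for node-homogeneous systems under a second-order approximation of AoI, compares it with policies that share this property. A policy that keeps each node on one channel lies outside that comparison. This raises the question studied here: *how much throughput and freshness can be retained without hopping?*

In a node-homogeneous system, throughput alone gives no reason to hop, because every policy that keeps all channels busy has the same total throughput. Freshness does give a reason. A hopping node can try a poor channel while its information is fresh and move to a good one when it becomes stale. Without hopping, a poor channel must either stay empty or be some node's only link. Pinning thus creates a conflict between throughput and AoI, and we find the exact worst case of this conflict.

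Our contributions are as follows.

- **Node-homogeneous systems (Theorem 1).** A randomly drawn pinned assignment keeps a fraction $1-\varepsilon$ of the average throughput of any policy, with at most $R(\varepsilon)$ times its average AoI. In particular, both metrics can be kept within the same factor $R_*=1.7158\ldots$. For the worst node's AoI under a deterministic assignment, the factor is $2/(2-\ln3)=2.2188\ldots$.
- **Multi-class systems (Theorem 2).** The curve $R(\varepsilon)$ holds for class averages, up to $O(K/L)$, when the nodes form $K$ classes of size at least $L\ge100K$. The reliabilities are arbitrary.
- **Tightness (Theorem 3).** None of the factors in Theorem 1 can be improved. The converse for $R(\varepsilon)$ also covers adaptive policies that make sufficiently few hops per delivery.
- **Arbitrary systems (Theorem 4).** A random pinned assignment keeps every node's expected AoI within a factor $3$. Another keeps it within $8/\varepsilon$ and retains a fraction $1-\varepsilon$ of every node's throughput. We do not determine the best constants in this generality.

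Section 2 reviews related work, and Section 3 gives the model. Section 4 proves a lower bound on AoI and defines $R(\varepsilon)$. Section 5 presents the pinned policy, and Section 6 proves its guarantees. Section 7 establishes tightness, Section 8 treats arbitrary systems, and Section 9 concludes.

## 2 RELATED WORK

Kadota et al. [3] prove that serving the oldest node is optimal on one unreliable channel with symmetric nodes. Sun and Kompella [5] study age-optimal scheduling with several servers and transmission errors. Talak et al. [4] give constant-factor guarantees under general interference, and the identities in Eq. (2) below are versions of their Lemmas 1 and 2. Wang and Hou [2] characterize the throughput–AoI trade-off on identical channels under the second-order approximation.

For heterogeneous channels, Pan et al. [7] solve a problem with one source and two channels. Zou et al. [6] develop a partial-index policy for large systems, and TSDM [1] adds throughput objectives. All of these policies select channels dynamically. To our knowledge, the worst-case loss from forbidding this has not been determined.

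The closest results concern the *power of preemption* in machine scheduling. For deterministic jobs and total completion time, Epstein et al. [8] obtain the tight ratio $1.39795$ on uniform machines, and Sitters [9] proves the bound $1.81$ on unrelated machines. Correa et al. [10] obtain the tight ratio $4$ for makespan on unrelated machines. These results do not apply to random, recurring deliveries, and they have no second objective corresponding to throughput.

We borrow several ideas from that literature. Instances with one fast machine and many slow ones are familiar extremal examples there. Theorem 2 uses the sparsity of a vertex solution, as in Lenstra et al. [12], and Theorem 4 uses independent random assignment, as in Schulz and Skutella [11]. The chain in Lemma 4 is a slotted form of the process of clearing exponential jobs on non-identical processors [13].

## 3 SYSTEM MODEL

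We use the model of [1]. There are $N$ nodes and $M<N$ channels. In each slot, the base station selects a matching of nodes to channels, based on the past. A transmission of node $i$ on channel $j$ succeeds independently with probability $p_{ij}\in(0,1]$. Let $Z_i(t)$ indicate a delivery by node $i$ in slot $t$. The age starts at $a_i(1)=1$. It satisfies $a_i(t+1)=1$ if $Z_i(t)=1$, and $a_i(t+1)=a_i(t)+1$ otherwise.

We adopt two conventions that differ from [1]. First, a channel may be left idle. Second, throughput and AoI are measured in expectation:

$$
m_i=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E Z_i(t),\qquad
h_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E a_i(t).
$$

A *hop* is a transmission on a channel different from the one that the same node last used. The *hop rate* is the limit superior of the expected number of hops in the first $T$ slots, divided by $T$.

A policy is *pinned* if it assigns each node to one channel before the first slot and never uses that node on another channel. The assignment may be random, in which case the expectations include its draw. Pinned policies have hop rate zero.

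A *class* is a set of nodes with the same reliability vector $(p_{ij})_j$. The system is *node-homogeneous* if all nodes form one class, so that $p_{ij}=p_j$.

We compare pinned policies with a *reference policy*, which is any policy with all $h_i$ finite. It may hop freely and use the whole history. We write $\bar m$ and $\bar h$ for its average throughput and AoI over a class, with a subscript $c$ when there are several classes.

## 4 AN AOI BOUND AND THE PRICE FUNCTION

Fix a reference policy. By a diagonal argument, there is a sequence of horizons along which the time-averaged joint law of each node's age and channel converges. The limits are probability laws because the $h_i$ are finite.

Consider a class with reliabilities $p_j$. Let $(A,J)$ have the limiting law for a uniformly chosen node of the class, where $J=0$ means that the node is not scheduled and $p_0=0$. Define the *airtimes* $x_j=\mathbb P(J=j)$ for $j\ge1$, and let $\mu=\sum_jx_jp_j$. Then $\sum_jx_j\le1$, $\mu\ge\bar m$, and $\mathbb EA\le\bar h$.

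The age recursion gives $\mathbb P(A=a+1)=\mathbb P(A=a)-\mathbb E[p_J\mathbf 1\{A=a\}]$. Since $\mathbb P(A=a)\to0$,

$$
\mathbb P(A=a)=\mathbb E[p_J\mathbf 1\{A\ge a\}],\qquad a\ge1. \tag{1}
$$

Summing Eq. (1) with weights $1$ and $2a-1$ yields

$$
\mathbb E[p_JA]=1,\qquad \mathbb E[p_JA^2]=2\,\mathbb EA-1. \tag{2}
$$

Define

$$
S(q)=\sum_jx_j(p_j-q)^+,\qquad
H(s)=\int_0^1\frac{z\,dz}{s+z}=1-s\ln\Bigl(1+\frac1s\Bigr).
$$

The function $H$ is strictly decreasing, with $H(0)=1$.

**Lemma 1.** *We have $\bar h\ge1/(2\mu)$, and*

$$
\bar h\ \ge\ \frac1q\,H\Bigl(\frac{S(q)}q\Bigr)\qquad\text{for all }q>0. \tag{3}
$$

*Proof.* Let $q\ge0$ and $z_a=\mathbb P(A\ge a)$. Since $p_J\le q+(p_J-q)^+$, Eq. (1) gives $z_a-z_{a+1}\le S(q)+qz_a$. The function $z/(S(q)+qz)$ is nondecreasing, so

$$
\bar h\ge\sum_az_a\ge\sum_{a:\,z_a>0}(z_a-z_{a+1})\frac{z_a}{S(q)+qz_a}\ge\int_0^1\frac{z\,dz}{S(q)+qz}.
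$$

Taking $q=0$ and $q>0$ gives the two claims. ∎

We now define the *price function*. For $\varepsilon\in(0,1]$, let

$$
R(\varepsilon)=\sup_{s>0}\ \min_{0\le\theta\le\min\{1,\,\varepsilon(1+s)\}}\frac{Q(s,\theta)}{H(s)},
\qquad Q(s,\theta)=1-\theta+\frac{\theta^2}{2s}. \tag{4}
$$

To interpret Eq. (4), suppose that each node has a poor channel of rate $1$ and that all nodes share a good channel of rate $s$ per node. Pinning a fraction $\theta$ of the nodes to the good channel gives AoI about $Q(s,\theta)$ and wastes a fraction $\theta/(1+s)$ of the throughput. Hopping gives AoI about $H(s)$ and wastes nothing. Section 7 makes this precise.

Let $R_*=1.7158\ldots$ be the root in $(1,\infty)$ of $\ln\frac{R}{R-1}=\frac3{2R}$. Equivalently, $1/R_*$ is the unique positive solution of $v=1-e^{-3v/2}$.

**Lemma 2.** *We have $R(\varepsilon)\ge R_*$, with equality for $\varepsilon\ge1-1/R_*$. Moreover,*

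$$
\frac1{2\varepsilon}-1\le R(\varepsilon)\le\frac1{2\varepsilon}+3 .
$$

*Proof.* Let $s_*=R_*-1$ and $\varphi(s)=R_*H(s)-(1-s/2)$. The equation defining $R_*$ gives $\varphi(s_*)=\varphi'(s_*)=0$. The function $H''(s)=1/(s(1+s)^2)$ is positive and convex. In particular, $\varphi\ge0$. Also,

$$
Q(s,\theta)=1-\frac s2+\frac{(s-\theta)^2}{2s}.
$$

Taking $s=s_*$ shows that $R(\varepsilon)\ge R_*$.

Now let $\varepsilon\ge1-1/R_*=s_*/R_*$. For each $s$, we exhibit an admissible $\theta$ with $Q\le R_*H$.

- If $s\le s_*$, take $\theta=s$ and use $\varphi\ge0$.
- If $s_*<s\le1/s_*$, take $\theta=s_*(1+s)/R_*\le1$, so that $s-\theta=(s-s_*)/R_*$. Put $v=(2s_*+s)/3\le\min\{s,1\}$. Taylor's formula with integral remainder, Jensen's inequality, and $R_*^3>4$ give
$$
\varphi(s)\ge\frac{R_*}2(s-s_*)^2H''(v)\ge\frac{R_*(s-s_*)^2}{8s}\ge\frac{(s-\theta)^2}{2s}.
$$
- If $s>1/s_*$, take $\theta=1$. The ratio $1/(2sH(s))$ decreases in $s$, so the case $s=1/s_*$ suffices.

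For the lower estimate, we may assume $\varepsilon<1/2$. Take $s=1/(2\varepsilon)-1$. Then $\theta\le1/2$, so $Q\ge1/2$, while $H(s)\le1/(2s)$.

For the upper estimate, use $H(s)\ge1/(2(1+s))$. If $\varepsilon s>1$, then $\theta=1$ gives a ratio of at most $2$. Otherwise, $\theta=\varepsilon s$ gives a ratio of at most

$$
2(1+s)\Bigl(1+\frac{3\varepsilon}2-\varepsilon(1+s)\Bigr)\le\frac{(1+3\varepsilon/2)^2}{2\varepsilon}\le\frac1{2\varepsilon}+3.\qquad∎
$$

Numerically, Eq. (4) gives $R(0.3)\approx1.91$, $R(0.2)\approx2.59$, and $R(0.1)\approx4.99$.

## 5 A TWO-STAGE PINNED POLICY

The first stage of our policy decides how many nodes each channel carries. The second stage serves the nodes on each channel in round-robin order, retrying each node until it succeeds.

Suppose that a channel of reliability $p$ carries $n\ge1$ nodes. Its total throughput is $p$. A node's inter-delivery time $Y$ is a sum of $n$ independent geometric variables, so its AoI is

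$$
\frac{\mathbb E[Y(Y+1)]}{2\,\mathbb EY}=\frac{n+1}{2p}. \tag{5}
$$

The total AoI on the channel is therefore $G(n)/p$, where $G(n)=n(n+1)/2$. We extend $G$ to $[0,\infty)$ by linear interpolation between integers.

Given airtimes $x_j$, the first stage chooses real *occupancies* $n_j\ge0$ by solving the convex program

$$
\begin{aligned}
\min\quad&\sum_jx_j\,G(n_j)/p_j\\
\text{s.t.}\quad&\sum_jx_jn_j\ge1,\qquad\sum_jx_jp_j\min\{n_j,1\}\ge(1-\varepsilon)\mu .
\end{aligned} \tag{6}
$$

The next lemma is the main step. The dual solution of (6) selects one reliability level $q$, and splitting the channels at that level reduces every system to the two-level system behind Eq. (4).

**Lemma 3.** *Let $x_j\ge0$, $\sum_jx_j\le1$, and $\mu=\sum_jx_jp_j>0$. Suppose that $\bar h$ satisfies Eq. (3). For every $\varepsilon\in(0,1]$, program (6) has an optimal solution with $\sum_jx_jn_j=1$, and its value $V$ is at most $R(\varepsilon)\bar h$.*

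*Proof.* Ignore channels with $x_j=0$. The objective is coercive and the program is strictly feasible, so an optimum exists and strong duality holds. If $\sum_jx_jn_j>1$, then some $n_j$ exceeds $1$, and lowering it slightly would improve the solution. Hence $\sum_jx_jn_j=1$.

By duality, there are $\tau,\beta\ge0$ such that

$$
V=\tau+\beta(1-\varepsilon)\mu-\sum_jx_j\psi(p_j),\qquad
\psi(p)=\sup_{n\ge0}\Bigl[\tau n+\beta p\min\{n,1\}-\frac{G(n)}p\Bigr].
$$

Since $V>0$, the multipliers are not both zero. Let $q>0$ solve $\tau q+\beta q^2=1$, and put $u=\tau q\in[0,1]$. With $r=p/q$,

$$
q\psi(p)=\sup_{n\ge0}\Bigl[un+(1-u)r\min\{n,1\}-\frac{G(n)}r\Bigr].
$$

We claim that

$$
q\psi(p)\ge\Bigl(1-u+\frac{u^2}2\Bigr)(r-1)^+. \tag{7}
$$

If $r\le1$, take $n=0$. If $r>1$ and $ur<1$, take $n=1$. This gives $(1-u+1/r)(r-1)$, which suffices because $1/r>u\ge u^2/2$.

If $r>1$ and $ur\ge1$, take $n=\lfloor ur\rfloor$. The inequality $(n-ur)(n+1-ur)\le0$ is equivalent to $un-G(n)/r\ge u^2r/2-u/2$. Hence

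$$
q\psi(p)\ge\Bigl(1-u+\frac{u^2}2\Bigr)r-\frac u2 .
$$

This implies Eq. (7), since $1-u+u^2/2-u/2=(1-u)(2-u)/2\ge0$.

Now put $s=S(q)/q$. Since $\sum_jx_j\le1$, we have $\mu\le q(1+s)$. For every $\theta\le\varepsilon(1+s)$, Eq. (7) gives

$$
\begin{aligned}
qV&\le u+(1-u)(1-\varepsilon)(1+s)-\Bigl(1-u+\frac{u^2}2\Bigr)s\\
&=u+(1-u)\bigl(1-\varepsilon(1+s)\bigr)-\frac{u^2s}2\\
&\le1-\theta+u\theta-\frac{u^2s}2 .
\end{aligned}
$$

If $s>0$, the last expression is at most $Q(s,\theta)$. Minimizing over $\theta$ and applying Eq. (3) yields $qV\le R(\varepsilon)H(s)\le R(\varepsilon)q\bar h$. If $s=0$, taking $\theta=0$ gives $qV\le1=H(0)\le q\bar h$. ∎

## 6 GUARANTEES UNDER NODE-HOMOGENEOUS AND MULTI-CLASS SYSTEMS

With a single class, the occupancies can be rounded without loss.

**Theorem 1.** *Consider a node-homogeneous system and any reference policy.*

*(a) For every $\varepsilon\in(0,1]$, a pinned policy with a random assignment gives every node throughput at least $(1-\varepsilon)\bar m$ and AoI at most $R(\varepsilon)\bar h$. In particular, throughput $\bar m/R_*$ and AoI $R_*\bar h$ can be guaranteed together.*

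*(b) A pinned policy with a deterministic assignment gives every node AoI at most $2\bar h/(2-\ln3)$.*

*Proof.* The airtimes satisfy $x_j\le1/N$, and increasing them only weakens Eq. (3). We may therefore use $x_j=1/N$, for which $\sum_jx_j<1$ and $\mu\ge\bar m$.

(a) Lemma 3 gives occupancies with $\sum_jn_j=N$. Draw $U$ uniformly from $[0,1)$ and set

$$
\hat n_j=\lfloor U+n_1+\dots+n_j\rfloor-\lfloor U+n_1+\dots+n_{j-1}\rfloor .
$$

Then $\hat n_j\in\{\lfloor n_j\rfloor,\lceil n_j\rceil\}$, $\mathbb E\hat n_j=n_j$, and $\sum_j\hat n_j=N$. Permute the nodes uniformly at random, place $\hat n_j$ of them on channel $j$, and run round robin.

Both $G$ and $\min\{\cdot,1\}$ are linear between consecutive integers. Each node therefore has AoI $V$ and throughput $\sum_jx_jp_j\min\{n_j,1\}$, and Lemma 3 applies. The final assertion follows from Lemma 2 with $\varepsilon=1-1/R_*$.

(b) Let $q=H(1/2)/\bar h$, where $H(1/2)=1-\frac12\ln3$. Eq. (3) forces $S(q)\ge q/2$. By Eq. (5), channel $j$ can carry up to $\lfloor2p_j/q-1\rfloor^+$ nodes with AoI at most $1/q$ each. These capacities sum to at least

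$$
\sum_j2(p_j/q-1)^+=2NS(q)/q\ge N.\qquad∎
$$

If only the network-average AoI matters, some outcome of the draw in (a) is at least as good as the mean. The factor $R_*$ is then achieved by a deterministic assignment.

With several classes, we give all but a few of the occupied channels entirely to one class.

**Theorem 2.** *Suppose that the nodes are partitioned into $K$ classes, each of size at least $L\ge100K$, and let $\gamma=K/L$. For every reference policy and every $\varepsilon\in(0,1]$, some pinned policy gives each class $c$ average throughput at least $(1-\varepsilon-12\gamma)\bar m_c$ and average AoI at most $(1+40\gamma)R(\varepsilon)\bar h_c$.*

*Proof.* *A sparse fractional solution.* Let class $c$ have size $N_c$, reliabilities $p_{cj}$, and airtimes $x_{cj}$, and put $\mu_c=\sum_jx_{cj}p_{cj}$. Then $\sum_cN_cx_{cj}\le1$ for each $j$. Apply Lemma 3 to each class to obtain occupancies $n_{cj}$.

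Split the mass $N_cx_{cj}$ between the integers $\lfloor n_{cj}\rfloor$ and $\lceil n_{cj}\rceil$ so that its mean is $n_{cj}$, and discard any mass at zero. We obtain finitely many variables $y_{cjn}\ge0$, with $n\ge1$, such that $\sum_{c,n}y_{cjn}\le1$ for each channel. For each class,

$$
\sum_{j,n}y_{cjn}n=N_c,\qquad
\sum_{j,n}y_{cjn}p_{cj}\ge(1-\varepsilon)N_c\mu_c,\qquad
\sum_{j,n}y_{cjn}\frac{G(n)}{p_{cj}}\le R(\varepsilon)N_c\bar h_c .
$$

Keep these $3K$ sums fixed and move to a vertex of the resulting polytope. Suppose that $k_1$ variables equal $1$ and $k_2$ lie in $(0,1)$. At most $k_1+k_2/2$ channel constraints are tight. Hence $k_1+k_2\le3K+k_1+k_2/2$, which gives $k_2\le6K$.

*Creating seats.* Each positive variable $y=y_{cjn}$ defines a subchannel. Independently in every slot, channel $j$ selects at most one of its subchannels, choosing this one with probability $y$. The subchannel thus has reliability $yp$, where $p=p_{cj}$. We give it a number of *seats*, to be filled by nodes of class $c$ and served in round-robin order.

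If $y=1$, create $n$ seats. Otherwise, proceed as follows.

- If $yn\ge3/2$, create $k=\lfloor yn-1/2\rfloor\ge1$ seats. Since $k(k+1)\le(yn)^2$, their total AoI is at most $yG(n)/p$. The throughput remains $yp$.
- If $yn<3/2$ and $yp\ge\mu_c$, create one seat. Its AoI is at most $1/\mu_c\le2\bar h_c$ by Lemma 1. The throughput remains $yp$.
- In the remaining case, create no seat. The throughput lost is less than $\mu_c$.

Class $c$ now has $N'\in[N_c-9K,\,N_c+6K]$ seats. With all seats filled, its total throughput would be at least $(1-\varepsilon-6\gamma)N_c\mu_c$, and its total AoI at most $(R(\varepsilon)+12\gamma)N_c\bar h_c$.

*Correcting the count.* If $N'>N_c$, keep $N_c$ seats chosen uniformly at random. The total AoI does not increase. Each occupied subchannel remains occupied with probability at least $N_c/N'\ge1-6\gamma$.

If $N'<N_c$, duplicate $d=N_c-N'$ distinct seats chosen uniformly at random. The throughput is unchanged. A subchannel with $k$ seats gains $e\le k$ seats, where $\mathbb Ee=kd/N'$, and

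$$
(k+e)(k+e+1)\le k(k+1)+3e(k+1).
$$

The expected total AoI therefore grows by a factor of at most $1+3d/N'\le1+30\gamma$.

The throughput bound follows in both cases. Since $R(\varepsilon)\ge R_*>12/7$, the AoI factor is at most $(1+7\gamma)(1+30\gamma)R(\varepsilon)\le(1+40\gamma)R(\varepsilon)$. ∎

## 7 TIGHTNESS UNDER NODE-HOMOGENEOUS SYSTEMS

Order the channels so that $p_1\ge\dots\ge p_M$, and let $P_n=\sum_{j\le\min\{n,M\}}p_j$. Our reference policy gives channel $j$ to the $j$-th oldest node. It breaks ties by a uniformly random ordering drawn at the start, so all nodes have the same throughput and AoI.

**Lemma 4.** *This policy satisfies $N\bar m=P_N$ and*

$$
\bar h\le\frac1N\sum_{n=1}^N\frac n{P_n}+\frac12 .
$$

*Proof.* Every channel is always used, which gives the throughput.

If $n$ nodes have age greater than $a$, they occupy the best $\min\{n,M\}$ channels. Those that do not deliver are exactly the nodes with age greater than $a+1$ in the next slot. Define a chain with $X_0=N$ that moves from $n$ to $n-D$, where $D$ is the number of successes on these channels. The number of nodes with age greater than $a$ in slot $t$ has the law of $X_a$ if $a<t$, and is zero otherwise. Thus $N\bar h\le\sum_{a\ge0}\mathbb EX_a$.

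Let $f(n)=\sum_{l=1}^nl/P_l$. For $n\ge1$, we have $\mathbb ED=P_n$ and $\mathbb E[D(D-1)]\le P_n^2$. Therefore

$$
\mathbb E[f(n)-f(n-D)]\ge\frac{\mathbb E[nD-D(D-1)/2]}{P_n}\ge n-\frac{\mathbb ED}2 .
$$

Sum this inequality along the chain. The decrements total at most $N$, so $\sum_a\mathbb EX_a\le f(N)+N/2$. ∎

**Theorem 3.** *(a) Let $\varepsilon\in(0,1]$ and $R'<R(\varepsilon)$. There is $\rho>0$ such that, for every sufficiently large $N$, some node-homogeneous system and reference policy have the following property. Every policy with hop rate at most $\rho N\bar m$ and average throughput at least $(1-\varepsilon)\bar m$ has average AoI greater than $R'\bar h$.*

*(b) Let $R'<2/(2-\ln3)$. For every sufficiently large $N$, there are a node-homogeneous system and a reference policy such that every deterministic pinned assignment leaves some node with AoI greater than $R'\bar h$.*

*Proof.* For $s>0$, take $M=N-1$ channels with $p_1=1$ and $p_2=\dots=p_M=\delta:=1/(sN)$. For the reference policy of Lemma 4, a Riemann sum gives

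$$
\frac{\bar m}\delta=1+s-\frac2N,\qquad\limsup_{N\to\infty}\delta\bar h\le H(s). \tag{8}
$$

(a) Choose $s$ so that the inner minimum in Eq. (4) exceeds $R'$. Consider a policy that meets the hop and throughput conditions. We may generate each channel's outcome in every slot, whether or not the channel is used.

Call the channel of a node's latest transmission its *home*. Let the initial home be channel $1$, which adds at most $N$ hops in total. Let $n(t)$ be the number of nodes with home $1$ at the start of slot $t$. Pass to a sequence of horizons along which the time average of $\mathbb En(t)/N$ converges to some $\theta\in[0,1]$.

A transmission on a channel $j\ge2$ is either a hop or is made by a node whose home is $j$. The total throughput is therefore at most $1+\delta\bigl(N(1-\theta)+\rho N\bar m\bigr)$. Together with Eq. (8), the throughput condition gives

$$
\theta\le\varepsilon(1+s)+O(1/N). \tag{9}
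$$

Next, consider slots $t,\dots,t+a-1$. At most $a$ nodes deliver on channel $1$ during these slots. A node whose home at time $t$ is another channel sees no success on that channel with probability $(1-\delta)^a$, independently of the past. A node that delivers away from this home must hop. Hence the expected number of nodes with age greater than $a$ in slot $t+a$ is at least

$$
\mathbb E(n(t)-a)^++\bigl(N-\mathbb En(t)\bigr)(1-\delta)^a-\mathbb E[\text{number of hops in these slots}].
$$

Fix $w\ge1/s$ and put $W=\lceil w/\delta\rceil\ge N$. Average over $t$, apply Jensen's inequality, and sum over $0\le a<W$. The policy's average AoI $h'$ satisfies

$$
Nh'\ge\sum_{a=0}^{W-1}\Bigl[(\theta N-a)^++N(1-\theta)(1-\delta)^a-a\rho N\bar m\Bigr].
$$

The first terms sum to at least $(\theta N)^2/2$. Multiplying by $\delta/N$ gives

$$
\delta h'\ge Q(s,\theta)-e^{-w}-\tfrac12\rho(1+s)(w+1)^2. \tag{10}
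$$

Choose $w$ large, then $\rho$ small, and then $N$ large. Eqs. (8)–(10) and the continuity of $Q$ give $h'>R'\bar h$.

(b) Take $s=1/2$, so that $\delta=2/N$. A node pinned to a channel $j\ge2$ has AoI at least $1/\delta$. If all nodes are pinned to channel $1$, their average AoI is at least $N/2=1/\delta$ by Lemma 1. Eq. (8) completes the proof. ∎

Since $N\bar m$ is the largest possible total throughput, part (a) covers every policy that makes at most $\rho$ hops per delivery.

The theorem also explains why we allow idle channels. If every channel must be used in every slot, as in [1], then a pinned policy has full throughput and satisfies the conditions of (a) for every $\varepsilon$. Since $R(\varepsilon)\to\infty$ as $\varepsilon\to0$, the price of pinning is then unbounded.

## 8 ARBITRARY HETEROGENEOUS SYSTEMS

We now remove all assumptions on the reliabilities and seek a guarantee for each node. Treat each node as its own class in Section 4. This gives variables $(A_i,J_i)$, airtimes $x_{ij}$, and throughputs $\mu_i\ge m_i$. Every row and column of $(x_{ij})$ sums to at most $1$. Pairs with $x_{ij}=0$ are omitted below.

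Given numbers $n_{ij}>0$ with $\sum_jx_{ij}n_{ij}=1$, consider the following *bidding rule*. Independently of the others, node $i$ is pinned to channel $j$ with probability $x_{ij}n_{ij}$ and places the bid $1/n_{ij}$ there. In each slot, each nonempty channel selects one of its nodes with probability proportional to the bids.

**Lemma 5.** *Under the bidding rule, node $i$ has AoI at most $\sum_jx_{ij}n_{ij}(1+n_{ij})/p_{ij}$.*

*Proof.* Suppose that node $i$ is pinned to $j$, and let $B$ be the total bid of the other nodes there. Given the assignment, node $i$ delivers independently in each slot with probability $p_{ij}/(1+n_{ij}B)$. Its AoI is the reciprocal of this probability. By independence of the assignments, $\mathbb EB=\sum_{k\ne i}x_{kj}\le1$. Averaging over $j$ proves the claim. ∎

**Theorem 4.** *Consider any system and any reference policy.*

*(a) A pinned policy with a random assignment gives every node $i$ AoI at most $3h_i-1$.*

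*(b) For every $\varepsilon\in(0,1]$, a pinned policy with a random assignment gives every node $i$ throughput at least $(1-\varepsilon)m_i$ and AoI at most $8h_i/\varepsilon$.*

*Proof.* (a) Take $n_{ij}=p_{ij}\,\mathbb E[A_i\mid J_i=j]$. The first identity in Eq. (2) gives $\sum_jx_{ij}n_{ij}=1$. By Lemma 5, Jensen's inequality, and the second identity in Eq. (2), the AoI is at most

$$
\mathbb EA_i+\mathbb E[p_{iJ_i}A_i^2]=3\,\mathbb EA_i-1\le3h_i-1.
$$

(b) By the Birkhoff–von Neumann theorem, we can draw one matching that contains each pair $(i,j)$ with probability $x_{ij}$. If it contains $(i,j)$ and $p_{ij}\ge\varepsilon\mu_i/2$, pin node $i$ to channel $j$ as its *owner*. Pin all other nodes by an independent run of the bidding rule with $n_{ij}=p_{ij}/\mu_i$. Each channel offers each slot to its owner with probability $1-\varepsilon/2$, and to its bidders otherwise. A slot with no taker is idle.

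An owner has AoI at most $1/((1-\varepsilon/2)p_{ij})\le4/(\varepsilon\mu_i)$. For a bidder, the bound in Lemma 5 is at most $2/\mu_i$. Removing the owners' bids only lowers this bound, and the reduced share of slots multiplies it by $2/\varepsilon$. In both cases, the AoI is at most $4/(\varepsilon\mu_i)\le8h_i/\varepsilon$ by Lemma 1.

The channels with $p_{ij}<\varepsilon\mu_i/2$ contribute at most $\varepsilon\mu_i/2$ to $\mu_i$. Ownership alone therefore gives node $i$ throughput at least $(1-\varepsilon/2)^2\mu_i\ge(1-\varepsilon)m_i$. ∎

By Theorem 3 and Lemma 2, the order $1/\varepsilon$ in (b) is optimal.

## 9 CONCLUSIONS

We determined the worst-case value of channel hopping in node-homogeneous systems. It is a factor $1.7158\ldots$ in network-average AoI. It rises along the curve $R(\varepsilon)$ as more throughput must be retained, and it is unbounded at full throughput. The same curve is asymptotically tight for heterogeneous systems whose classes are large compared with their number. In each case, the worst systems have one good channel and many poor ones.

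Two questions remain open. For arbitrary systems and per-node guarantees in expectation, the best AoI factor lies between $R_*$ and $3$, and we do not know whether it equals $R_*$. We also have not determined the exact price as a function of the number of hops allowed per delivery.

## REFERENCES

[1] L. Wang and I-H. Hou, "TSDM: A scheduling policy for joint throughput-AoI optimization in multichannel wireless networks," arXiv:2608.05348, 2026.

[2] L. Wang and I-H. Hou, "Understanding the fundamental trade-off between age of information and throughput in unreliable wireless networks," *Proc. ACM MobiHoc*, 2025. arXiv:2508.12185.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Networking*, 2018.

[4] R. Talak, I. Kadota, S. Karaman, and E. Modiano, "Scheduling policies for age minimization in wireless networks with unknown channel state," arXiv:1805.06752, 2018.

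[5] Y. Sun and S. Kompella, "Age-optimal multi-flow status updating with errors: A sample-path approach," arXiv:2310.00243, 2023.

[6] Y. Zou, K. T. Kim, X. Lin, and M. Chiang, "Minimizing age-of-information in heterogeneous multi-channel systems: A new partial-index approach," *Proc. ACM MobiHoc*, 2021.

[7] J. Pan, A. M. Bedewy, Y. Sun, and N. B. Shroff, "Age-optimal scheduling over hybrid channels," arXiv:2012.09403, 2020.

[8] L. Epstein, A. Levin, A. J. Soper, and V. A. Strusevich, "Power of preemption for minimizing total completion time on uniform parallel machines," *SIAM J. Discrete Math.*, 2017.

[9] R. Sitters, "Approximability of average completion time scheduling on unrelated machines," *Math. Programming*, 2017.

[10] J. R. Correa, M. Skutella, and J. Verschae, "The power of preemption on unrelated machines and applications to scheduling orders," *Math. Oper. Res.*, 2012.

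[11] A. S. Schulz and M. Skutella, "Scheduling unrelated machines by randomized rounding," *SIAM J. Discrete Math.*, 2002.

[12] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Programming*, 1990.

[13] G. Weiss and M. Pinedo, "Scheduling tasks with exponential service times on non-identical processors to minimize various cost functions," *J. Appl. Probab.*, 1980.
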